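# Nonparametric Decentralized Detection with Product Kernels at a Link Rate Independent of Network Size and Topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel classifier for a sensor network acts on the joint observation of all sensors, which no node ever sees. We study how many bits per link are needed to match it. The kernel may be any product of real normalized local kernels, such as a Gaussian kernel of any bandwidth. The nodes share random seeds, and their computation is unrestricted. With a fusion center, one message of $O(\Lambda/\varepsilon)$ bits per sensor evaluates any decision function of norm $\Lambda$ with root-mean-square error $\varepsilon\le\Lambda/2$. Without a fusion center, $O((\Lambda/\varepsilon)\log^5(\Lambda/\varepsilon))$ bits per link suffice on every connected graph. Neither bound depends on the number of sensors, the dimension of the observations, or the graph. For convex 1-Lipschitz losses and any sequence fixed in advance, the same rates support online learning with excess loss $\varepsilon$, training traffic included, after a polynomial transient. For the Gaussian kernel in sufficiently high dimension and the hinge loss, we prove that the first rate is optimal up to a constant and that the second is optimal up to its logarithmic factor on every tree.

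## I. Introduction

Wireless sensor networks classify signals by combining measurements taken at many locations over links of limited capacity. The joint distribution of the measurements and the class label is rarely known. Nonparametric decentralized detection therefore learns the local quantizers and the decision function from labeled samples. Nguyen, Wainwright, and Jordan [2] introduced a kernel formulation of this problem, and Wang *et al.* [3] added sensor selection.

Guo, Raj, Love, and Brinton [1] took the formulation online. Their convergence theorem compares the algorithm with a batch solution whose quantizers agree with the algorithm's initialization. They also raise a more basic question, which they examine numerically: how close can finite-resolution quantizers come to the unquantized kernel learner NORMA [4]? They leave networks without a fusion center for future work.

In this paper, we treat both questions for product kernels. Let $\Lambda$ bound the norm of the decision function, and let $\varepsilon$ be the tolerated error. The standard guarantees for random features and random projections [5], [6] call for about $\Lambda^2/\varepsilon^2$ numbers per sample. Oblivious tensor sketches [7] cover general products, at a size that also grows with the number of factors. The method of [8] for distributed features sends messages that lengthen with the iteration count. Consensus methods such as [9] address a different problem, in which each node observes complete samples.

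For a fixed number of sensors, known ideas improve $1/\varepsilon^2$ to $1/\varepsilon$. One treats the leading singular directions exactly and sketches the rest, as Hutch++ does for traces [10]. Gopalan *et al.* [11] obtain related savings in two-party estimation. We record this argument in Lemma 6. Its error grows with the number $M$ of sensors, and relaying the messages costs a further factor of $M$. Our main results remove both losses.

**Summary of contributions.** The upper bounds below hold for real normalized product kernels, with shared randomness and unrestricted computation.

- With a fusion center, one message of $O(\Lambda/\varepsilon)$ bits per sensor suffices for every $M$ (Theorem 1). The key is a choice of small local subspaces that controls the *sum* of the sensitivities of all sensors.
- On any connected graph, $O((\Lambda/\varepsilon)\log^5(\Lambda/\varepsilon))$ bits per link suffice (Theorem 2). A link serving arbitrarily many sensors thus needs little more capacity than a link serving one.
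- Both rates support online learning on any fixed sequence, for convex Lipschitz losses (Theorem 3). Only the transient depends on $M$.
- Consider the hinge loss and the Gaussian kernel with local dimension of order $B$, where $4\le\Lambda\le B$. A cut carrying $B$ bits forces a worst-case excess loss of order $\Lambda/B$. If $B\ge\Lambda^2$, quantizers chosen without the labels force order $\Lambda/\sqrt B$ (Theorem 4).

Several tools are adapted from elsewhere. Lemma 2 is an energy-increment argument in the style of weak regularity [12]. Covers by product vectors and low-degree truncation around them appear in work on learning product states [13]. The scaling that makes quantization error orthogonal to the input is used in [14]. Lemma 7 follows the use of nearly orthogonal vectors in lower bounds for gap Hamming distance [15], [16].

Section II describes the model, and Section III formulates the problems. Section IV constructs the quantization schemes. Section V analyzes online learning and proves the lower bounds.

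## II. System Model and Preliminaries

### A. Sensor Network Model

At time $n=1,\dots,N$, sensor $m$ observes $x_{m,n}$. We write $\mathbf x_n=(x_{1,n},\dots,x_{M,n})$ and denote the label by $y_n\in\{-1,1\}$. No independence among the sensors is assumed. We consider two architectures.

In the *parallel network*, each sensor sends one message to a fusion center, which outputs a prediction $p_n\in\mathbb R$. The fusion center then learns $y_n$ and may reply.

In a *general network*, the sensors are the nodes of a connected graph. We fix a spanning tree and take any sensor as its root. A *sweep* is a pass from the leaves to the root followed by a pass back. After some sweeps, the root outputs $p_n$ and learns $y_n$.

A scheme has *rate* $B$ if each link carries at most $B$ bits per time instance, counting both directions. Message lengths are fixed in advance. The nodes share random seeds that are independent of the data.

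### B. Kernel and Decision Function

Each sensor has a real positive semidefinite kernel $k_m$ with $k_m(x,x)=1$, and

$$k(\mathbf x,\mathbf x')=\prod_{m=1}^M k_m(x_m,x_m'). \tag{1}$$

The Gaussian kernel has this form. So does $\prod_m(1+w_m^2\mathbb 1(x_m=x'_m))/(1+w_m^2)$, whose first-order term is proportional to the weighted count kernel of [1], [3].

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$. Let $\phi_m(x_m)$ be the unit feature vector of $k_m$, and set $\Phi(\mathbf x)=\bigotimes_m\phi_m(x_m)$. Every $f\in\mathcal H$ has the form $f(\mathbf x)=\langle W,\Phi(\mathbf x)\rangle$ with $\|W\|=\|f\|$.

Finite expansions $W=\sum_i\alpha_i\Phi(\mathbf x^i)$ are dense in every ball of $\mathcal H$. For such an expansion, sensor $m$ may replace its feature vector by its projection onto $\operatorname{span}_i\phi_m(x^i_m)$, with one extra coordinate holding the norm of the remainder. This preserves both the value of $f$ and the unit norm.

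After scaling, it therefore suffices to study finite-dimensional spaces $H_m$ and a tensor $W\in\bigotimes_mH_m$ with $\|W\|\le1$. A *configuration* is a tuple $\phi=(\phi_1,\dots,\phi_M)$ of unit vectors. We write $W(\phi)=\langle W,\bigotimes_m\phi_m\rangle$, and we use the same notation for tuples of arbitrary vectors.

### C. Notation

The constants $C,c$ and those hidden in $O(\cdot)$ are absolute. The resolution $b=2^J$ is a power of two exceeding a sufficiently large absolute constant. The orthogonal projection onto a subspace $F$ is $P_F$.

We write $[a]_\kappa$ for the unbiased random rounding of $a$ to an adjacent multiple of $\kappa$. All roundings are independent, and

$$\mathbb E\,|[a]_\kappa|=|a|,\qquad \operatorname{Var}[a]_\kappa\le\min\{\kappa^2/4,\ \kappa|a|\}. \tag{2}$$

## III. Estimation Model

### A. Prior Work: Unquantized Online Learning

Let $\ell(p,y)$ be convex and 1-Lipschitz in $p$. Examples are the logistic loss and the hinge loss $\max\{0,1-yp\}$. NORMA [4] applies online subgradient descent in $\mathcal H$. We use the following standard guarantee for the projected version [17].

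Let $g_1,\dots,g_I$ be convex 1-Lipschitz functions on a Hilbert space. Start at $W_1=0$, take subgradient steps of size $\Lambda/\sqrt I$, and project onto the ball of radius $\Lambda$. Then every $W^*$ in that ball satisfies

$$\sum_{i=1}^I\big(g_i(W_i)-g_i(W^*)\big)\le\Lambda\sqrt I. \tag{3}$$

### B. Problem Formulation

In the *evaluation problem*, all nodes know $W$ and sensor $m$ holds $\phi_m$. The network must estimate $W(\phi)$ with small mean-square error for every configuration.

In the *online learning problem*, the sequence $(\mathbf x_n,y_n)_{n\le N}$ is fixed in advance and unknown. We measure performance by the excess loss

$$\mathcal E_N=\frac1N\sum_{n=1}^N\mathbb E\,\ell(p_n,y_n)-\inf_{\|f\|\le\Lambda}\frac1N\sum_{n=1}^N\ell(f(\mathbf x_n),y_n). \tag{4}$$

By (3), an unquantized learner achieves $\mathcal E_N\le\Lambda/\sqrt N$. Whatever remains of $\mathcal E_N$ for large $N$ is thus the cost of the limited links.

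## IV. Quantization Methodology

We first extract two structures from $W$ (Sections IV-A and IV-B). We then solve the evaluation problem for the parallel network (Section IV-C) and for general networks (Section IV-D).

### A. Obtaining Reference Configurations

Define a pseudometric $d$ on configurations by

$$d(\phi,z)^2=\sum_m\big(1-\langle\phi_m,z_m\rangle^2\big)=\frac12\sum_m\|\phi_m\phi_m^T-z_mz_m^T\|_F^2,$$

and set $D=2\ln(2b^2)$.

**Lemma 1.** *There is a nonempty set $\mathcal Z$ of at most $2b^2$ configurations such that $|W(\phi)|\ge1/b$ implies $d(\phi,z)^2\le D$ for some $z\in\mathcal Z$.*

*Proof.* Consider $t$ configurations with $W(z)\ge1/b$ whose tensor products have pairwise inner products at most $1/(2b^2)$ in absolute value. Applying $W$ to the sum of these products gives
$$t^2/b^2\le t+t^2/(2b^2),$$
so $t\le2b^2$. Let $\mathcal Z$ be a maximal such family, or any single configuration if the family is empty.

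If $|W(\phi)|\ge1/b$, we may change the sign of $\phi_1$ to make $W(\phi)$ positive. Maximality then gives $z\in\mathcal Z$ with
$$(2b^2)^{-2}\le\prod_m\langle\phi_m,z_m\rangle^2\le e^{-d(\phi,z)^2}. \qquad\blacksquare$$

### B. Obtaining the Sensitive Subspaces

Let $\nabla_m\in H_m$ be the gradient of $W(\phi)$ with respect to $\phi_m$. A singular value decomposition bounds each gradient separately outside a small subspace. The next lemma bounds all of them together.

**Lemma 2.** *There are subspaces $\{0\}=V_m^0\subseteq V_m^1\subseteq\cdots\subseteq H_m$, whose dimensions increase by at most two at each step, such that for all $i$ and all configurations $\phi$,*

$$\sum_{m=1}^M\big\|P_{(V_m^i+\mathbb R\phi_m)^\perp}\nabla_m\big\|^2\le\frac1{i+1}. \tag{5}$$

*Proof.* Given the spaces $V_m^i$, consider all tensors

$$t=\sum_m\phi_1\otimes\cdots\otimes\phi_{m-1}\otimes v_m\otimes\phi_{m+1}\otimes\cdots\otimes\phi_M,$$

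where $\phi$ is a configuration, $v_m\perp V_m^i+\mathbb R\phi_m$, and $\sum_m\|v_m\|^2\le1$. The summands are orthogonal, so $\|t\|\le1$.

By compactness, some such tensor $t_i$ maximizes $\langle W,t\rangle^2$. The maximum $\Delta_i$ equals the largest value of the left side of (5). Form $V_m^{i+1}$ by adjoining to $V_m^i$ the vectors $\phi_m$ and $v_m$ of this maximizer.

The tensor $t_i$ lies in $\bigotimes_mV_m^{i+1}$ and is orthogonal to $\bigotimes_mV_m^i$. Hence $t_0,t_1,\dots$ are mutually orthogonal, and Bessel's inequality gives $\sum_i\Delta_i\le1$. The constraints tighten as $i$ grows, so $\Delta_i$ is nonincreasing. Therefore $\Delta_i\le1/(i+1)$. $\blacksquare$

### C. Obtaining Quantization Rules for the Parallel Network

Lemma 2 does not control errors parallel to $\phi_m$, and these errors multiply across the sensors. We therefore need quantizers whose error is almost orthogonal to their input. Put $\tau=b^{-4}$.

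**Lemma 3.** *A vector $v$ in the unit ball of a Euclidean space $F$ can be encoded, using shared randomness, so that its reconstruction $\hat v\in F$ satisfies*

$$\mathbb E\hat v=v,\qquad\operatorname{Cov}\hat v\preceq\sigma^2P_{F\cap v^\perp}+\tau P_F. \tag{6}$$

*The following parameters are achievable.*

*(a) If $\dim F\le r$, $r\ge2$, and $0<\theta\le1$, then $\sigma^2=8\theta^2/r$ with $r\log_2(3/\theta)+O(\log b)$ bits.*

*(b) In any dimension, $\sigma^2=16/b$ with $O(b)$ bits.*

*Proof.* A flag handles $v=0$. Otherwise, let $\bar v=v/\|v\|$. In both cases, the encoder describes a codeword $q$ with $\mathbb E qq^T\preceq I$ and computes a scale $t\in[0,4]$. The reconstruction is $[t]_{\sqrt\tau}\,q$. By (2), rounding the scale preserves the mean and adds at most $\tau I/4$ to the covariance. It remains to analyze $tq$.

(a) Embed $F$ in $\mathbb R^r$, and project the reconstruction back to $F$ at the end. Take a $\theta$-net of the unit sphere with at most $(3/\theta)^r$ points, and apply a shared Haar-distributed orthogonal matrix to it. Let $q$ be the point nearest to $\bar v$, so that $\langle q,\bar v\rangle\ge1/2$. Put $t=\|v\|/\langle q,\bar v\rangle$.

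The error $tq-v$ is orthogonal to $v$ and has norm at most $2\theta$. Its law is invariant under the orthogonal maps fixing $v$. It therefore has mean zero and covariance at most $\frac{4\theta^2}{r-1}P_{v^\perp}$.

(b) Draw shared standard Gaussian vectors $g_1,\dots,g_b\in F$, and send the signs of $Z_i=\langle g_i,\bar v\rangle$. Put

$$q=\frac1b\sum_i\operatorname{sgn}(Z_i)g_i=\bar Z\,\bar v+\frac{g}{\sqrt b},\qquad \bar Z=\frac1b\sum_i|Z_i|.$$

Here $g$ is standard Gaussian on $F\cap v^\perp$ and is independent of the $Z_i$. Gaussian concentration gives $p:=\Pr(\bar Z\ge1/2)\ge1-e^{-b/25}$.

Set $t=\|v\|\mathbb 1(\bar Z\ge1/2)/(p\bar Z)$. Then $tq$ has mean $v$ and covariance at most
$$\frac{1-p}{p}vv^T+\frac{16}{b}P_{F\cap v^\perp}.$$
For large $b$ we have $(1-p)/p\le\tau/2$, which proves (6). $\blacksquare$

**Algorithm 1 (evaluation in the parallel network).** Sensor $m$ performs steps 1–4, using randomness independent of that of the other sensors.

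1. Among the vectors $\pm z_m$ with $z\in\mathcal Z$, choose $\zeta_m$ maximizing $a_m=\langle\zeta_m,\phi_m\rangle$. Send its index and $[1-a_m]_\tau$.
2. Put $U_j=\mathbb R\zeta_m+V_m^{2^j-1}$ for $0\le j\le J$, and $U_{J+1}=H_m$. For $1\le j\le J+1$, let $F_{m,j}=U_j\cap U_{j-1}^\perp$.
3. Encode each $v_{m,j}=P_{F_{m,j}}\phi_m$ independently. For $j\le J$, use Lemma 3(a) with $r=2^j$ and $\theta=(2^j/b)^{3/2}$. For $j=J+1$, use Lemma 3(b).
4. Send an alarm bit that equals one with probability $s_m=1-a_m^2$.

The fusion center forms
$$\hat\phi_m=(1-[1-a_m]_\tau)\zeta_m+\sum_j\hat v_{m,j}.$$
If it receives more than $b^2$ alarms, it outputs zero. Otherwise, it outputs $W(\hat\phi)$ clipped to $[-1,1]$.

**Theorem 1.** *For every $M$ and every real tensor $W$ with $\|W\|\le1$, Algorithm 1 has rate $O(b)$, and its output $p$ satisfies $\mathbb E(p-W(\phi))^2\le C/b^2$ for every configuration $\phi$.*

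*Proof.* By Lemma 2, $\dim F_{m,j}\le2^j$ for $j\le J$, so step 3 is valid. The message length is

$$\sum_{j=1}^J2^j\big(\log_23+\tfrac32(J-j)\big)+O(\log^2b)+O(b)=O(b).$$

*Second moments.* The vectors $\hat\phi_m$ are independent and unbiased. Put $\sigma_j^2=8\cdot4^j/b^3$ for $j\le J$, and $\sigma_{J+1}^2=16/b$. Since $1-a_m\le s_m$, (2) and (6) give

$$\operatorname{Cov}\hat\phi_m\preceq\sum_j\sigma_j^2P_{F_{m,j}\cap\phi_m^\perp}+R_m,\qquad R_m=\tau\big(s_m\zeta_m\zeta_m^T+P_{\zeta_m^\perp}\big).$$

Let $P_m=\phi_m\phi_m^T$ and $Q_m=I-P_m$. We have $\|R_m\|\le\tau$ and $\phi_m^TR_m\phi_m\le2\tau s_m$. Hence

$$R_m\preceq2P_mR_mP_m+2Q_mR_mQ_m\preceq4\tau s_mP_m+2\tau Q_m.$$

It follows that $\mathbb E\hat\phi_m\hat\phi_m^T\preceq(1+4\tau s_m)(P_m+N_m)$, where

$$N_m=\sum_j\sigma_j^2P_{F_{m,j}\cap\phi_m^\perp}+2\tau Q_m\preceq\frac{17}{b}Q_m.$$

With $S=\sum_ms_m$, independence gives

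$$\mathbb E\,W(\hat\phi)^2\le e^{4\tau S}\sum_{A\subseteq[M]}\Big\langle W,\Big(\bigotimes_{m\in A}N_m\otimes\bigotimes_{m\notin A}P_m\Big)W\Big\rangle. \tag{7}$$

*The terms of (7).* The empty set contributes $W(\phi)^2$. The singletons contribute $\sum_m\nabla_m^TN_m\nabla_m$. Since $F_{m,j}\perp V_m^{2^{j-1}-1}$, Lemma 2 bounds this sum by

$$\sum_{j=1}^{J+1}\sigma_j^2\,2^{1-j}+2\tau\le\frac{48}{b^2}+2\tau.$$

For $|A|\ge2$, the operator in (7) is at most $(17/b)^2\bigotimes_{A}Q_m\otimes\bigotimes_{A^c}P_m$. These projections sum to the identity as $A$ ranges over all subsets. All terms with $|A|\ge2$ together thus contribute at most $(17/b)^2$. Since $W(\hat\phi)$ is unbiased,

$$\mathbb E\big(W(\hat\phi)-W(\phi)\big)^2\le e^{4\tau S}-1+340\,e^{4\tau S}/b^2. \tag{8}$$

*The alarm test.* The number of alarms has mean $S$ and variance at most $S$.

Consider first the event that there are more than $b^2$ alarms. If $|W(\phi)|<1/b$, this event contributes at most $b^{-2}$ to the mean-square error. Otherwise, Lemma 1 and step 1 give $S\le D\le b^2/2$. The event then has probability at most $2/b^2$ by Chebyshev's inequality.

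Now consider the complementary event. If $S\le2b^2$, its contribution is $O(b^{-2})$ by (8), since clipping cannot increase the error. If $S>2b^2$, it has probability at most $4/S\le2/b^2$. The squared error never exceeds 4, so the theorem follows. $\blacksquare$

**Remark 1.** Taking $b$ of order $\Lambda/\varepsilon$ gives the rate stated in the introduction. For a fixed distribution of $(\mathbf x,y)$, some realization of the randomness performs at least as well as the average. Deterministic quantizers, as sought in [1]–[3], therefore also attain excess risk $O(\Lambda/B)$ with $B$ bits.

### D. Networks Without a Fusion Center

Relaying the messages of Algorithm 1 could place order $Mb$ bits on one link. Instead, we replace the $M$ sensors by $O(\log^2b)$ virtual sensors, whose vectors can be measured by adding numbers along the tree.

Put $\kappa=b^{-10}$. In a *network sum* of numbers $a_m$, the nodes add the values $[a_m]_\kappa$ toward the root. If a partial sum exceeds $1/\kappa$ in absolute value, an overflow flag is sent and the root outputs zero. This takes $O(\log b)$ bits per link. By (2) and Markov's inequality, the rounded sum is unbiased and

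$$\operatorname{Var}\sum_m[a_m]_\kappa\le\kappa\sum_m|a_m|,\qquad\Pr(\text{overflow})\le\kappa\sum_m|a_m|. \tag{9}$$

The first task is to find a nearby member of $\mathcal Z$ without testing the members one at a time.

**Lemma 4.** *In one sweep with $O(\log^2b)$ bits per link, the nodes can agree on some $z\in\mathcal Z$ with the following property. If $d(\phi,z^*)^2\le D$ for some $z^*\in\mathcal Z$, then $d(\phi,z)^2\le49D$ with probability at least $1-b^{-2}$.*

*Proof.* For $\lambda\in\mathbb R_+^M$, define the pseudometric $d_\lambda$ by
$$d_\lambda(\phi,z)^2=\sum_m\lambda_m\big(1-\langle\phi_m,z_m\rangle^2\big).$$
Consider the polytope of vectors $\lambda\ge0$ for which $\sum_m\lambda_m=M$ and $d_\lambda^2=d^2$ on $\mathcal Z\times\mathcal Z$. It contains the all-ones vector, and each vertex has at most $1+\binom{|\mathcal Z|}2\le4b^4$ nonzero entries. We can therefore draw a shared random vertex $\lambda$ with $\mathbb E\lambda_m=1$ for all $m$.

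Draw shared matrices $\Gamma_m$ with independent standard Gaussian entries, and put

$$\Theta(\phi)=\sum_m\sqrt{\lambda_m/(10D)}\;\phi_m^T\Gamma_m\phi_m.$$

At most $4b^4$ terms are nonzero. By rounding them and adding modulo $2\pi$, the root obtains $\Theta(\phi)$ modulo $2\pi$ within $0.01$, using $O(\log b)$ bits per link. For every $z\in\mathcal Z$,

$$\mathbb E\cos\big(\Theta(\phi)-\Theta(z)\big)=\mathbb E\exp\big(-d_\lambda(\phi,z)^2/(10D)\big). \tag{10}$$

For $z=z^*$, Jensen's inequality shows that (10) exceeds $0.9$.

Suppose instead that $d(\phi,z)>7\sqrt D$. Then $d_\lambda(z,z^*)=d(z,z^*)>6\sqrt D$. By Markov's inequality, $d_\lambda(\phi,z^*)\le2\sqrt D$ with probability at least $3/4$, and in that case $d_\lambda(\phi,z)\ge4\sqrt D$. Thus (10) is at most $1/4+e^{-1.6}<0.46$.

Run $O(\log b)$ independent copies. The root broadcasts the $z$ with the largest average cosine. Hoeffding's inequality and a union bound over $\mathcal Z$ complete the proof. $\blacksquare$

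Given $z$, write

$$\phi_m=\gamma_mz_m+u_m,\qquad u_m\perp z_m,\qquad U=\mathbb R\oplus\bigoplus_mz_m^\perp.$$

Then $d(\phi,z)^2=\sum_m\|u_m\|^2$. Put $L=\lceil51D\rceil$ and $K=36L^2$. The next lemma converts any number of sensors that are close to $z$ into $K$ virtual sensors.

**Lemma 5.** *For each $G\subseteq[M]$, there is a linear map $A_G:U^{\otimes K}\to\bigotimes_{m\in G}H_m$ of norm at most $\sqrt2$, depending only on $z$, $G$, and $L$, with the following property. Suppose that $\|u_m\|^2\le1/L$ on $G$ and that $\sum_G\|u_m\|^2\le L$. Put*

$$\gamma_G=\prod_{m\in G}\gamma_m,\qquad v=\Big(1,\big(u_m/(\gamma_m\sqrt K)\big)_{m\in G}\Big)\in U.$$

*Then $1\le\|v\|\le2$, $|\gamma_G|\,\|v\|^K\le e$, and*

$$\Big\|\gamma_GA_Gv^{\otimes K}-\bigotimes_{m\in G}\phi_m\Big\|\le2^{-3L}. \tag{11}$$

*Proof.* Let $E\subseteq G$ have size $j\le6L$, and let $\iota:E\to[K]$ be injective. Consider the summand of $U^{\otimes K}$ with $z_m^\perp$ in position $\iota(m)$ for each $m\in E$, and $\mathbb R$ in all other positions. Let $\pi_{E,\iota}$ project onto this summand and identify it with $\bigotimes_Ez_m^\perp\otimes\bigotimes_{G\setminus E}\mathbb Rz_m$.

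There are $(K)_j=K(K-1)\cdots(K-j+1)$ choices of $\iota$. Define

$$A_G=\sum_{|E|\le6L}\frac{K^{|E|/2}}{(K)_{|E|}}\sum_\iota\pi_{E,\iota}.$$

Distinct pairs $(E,\iota)$ use orthogonal summands, and distinct sets $E$ have orthogonal images. Hence $\|A_G\|^2\le\max_{j\le6L}K^j/(K)_j$. This is at most 2, because $(K)_j/K^j\ge1-j^2/(2K)$.

By construction, $\gamma_GA_Gv^{\otimes K}$ is the expansion of $\bigotimes_G(\gamma_mz_m+u_m)$ restricted to the terms with at most $6L$ factors $u_m$. All terms of the expansion are orthogonal. The squared norm of the omitted part is therefore the probability that a sum of independent Bernoulli variables with means $\|u_m\|^2$ exceeds $6L$. The sum has mean at most $L$, so the Chernoff bound gives $2^{-6L}$. This proves (11).

Finally, put $t_m=\|u_m\|^2/\gamma_m^2\le2\|u_m\|^2$. Then $\|v\|^2=1+\sum_Gt_m/K\le2$ and $\gamma_m^2=1/(1+t_m)$. Thus

$$\gamma_G^2\|v\|^{2K}\le\prod_G\frac{e^{t_m}}{1+t_m}\le\exp\Big(\frac12\sum_Gt_m^2\Big)\le e^2. \qquad\blacksquare$$

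A small number of virtual sensors can be handled by the deflation idea of [10].

**Lemma 6.** *Let $T\in U^{\otimes k}$, with $k\le b$, be known to all nodes. Let $v_1,\dots,v_k\in U$ have norms in $[1,2]$, and suppose that each is a sum of mutually orthogonal pieces held by individual nodes. From $2k^2b$ network sums, the root can form an estimate $\hat T$ with*

$$\mathbb E\big(\hat T-T(v_1,\dots,v_k)\big)^2\le Cb^{-2}\|T\|^2\prod_j\|v_j\|^2.$$

*Here $\hat T$ is defined from the rounded sums, and the probability that any of them overflows is $O(b^{-2})$.*

*Proof.* Put $\beta=kb\le b^2$ and $Y=\|T\|\prod_j\|v_j\|$. Enlarge $U$ if necessary so that $\dim U\ge\beta^2$.

For each position $j$, view $T$ as a matrix with rows indexed by that position. Its $i$th singular value is at most $\|T\|/\sqrt i$. Call the span of the first $\beta$ left singular vectors the *head*, and the span of the next $\beta^2-\beta$ the *tail*. Let $\bar v_j$ be the projection of $v_j$ onto their sum. Replacing the $v_j$ by the $\bar v_j$ one at a time changes the value of $T$ by at most $kY/\beta=Y/b$.

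Any functional $\langle g,v_j\rangle$ is a sum of local terms. Because the pieces of $v_j$ are orthogonal, the absolute values of these terms sum to at most $\|g\|\|v_j\|$.

Use network sums to measure the $\beta$ head coordinates of $v_j$. Also measure $\langle g_i,v_j\rangle$ for $\beta$ independent vectors $g_i$ in the tail, whose coordinates are uniform signs. Estimate the tail component by averaging the vectors $g_i$ multiplied by their measured values. Use independent randomness for different $j$.

The resulting estimate $\hat v_j$ has mean $\bar v_j$. We have $\|g_i\|\le\beta$ and $\mathbb E\langle g_i,v\rangle^2\langle g_i,w\rangle^2\le3\|v\|^2\|w\|^2$. Together with (9), these facts give

$$\operatorname{Cov}\hat v_j\preceq\|v_j\|^2\big(\beta^{-2}P_{\rm head}+4\beta^{-1}P_{\rm tail}\big).$$

Set $\hat T=T(\hat v_1,\dots,\hat v_k)$, and expand its variance over nonempty sets of positions as in (7). A singleton contributes at most $5Y^2/\beta^2$, since the squared singular values in the tail are at most $\|T\|^2/\beta$. A set of size $i\ge2$ contributes at most $(4/\beta)^iY^2$. Hence

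$$\operatorname{Var}\hat T\le Y^2\Big(\frac{5k}{\beta^2}+\sum_{i\ge2}\frac{(4/b)^i}{i!}\Big)=O(Y^2/b^2).$$

Each of the $2k\beta$ sums overflows with probability at most $2\beta\kappa$, which proves the last assertion. $\blacksquare$

Sensors that are far from $z$ need separate treatment. Naming one of them would take $\log_2M$ bits, so we use hash values instead.

**Theorem 2.** *For every connected network and every real tensor $W$ with $\|W\|\le1$, there is a scheme with three sweeps and rate $O(b\log^5b)$ whose output $p$ satisfies $\mathbb E(p-W(\phi))^2\le C/b^2$ for every configuration $\phi$.*

*Proof.* The output is clipped to $[-1,1]$, so events of probability $O(b^{-2})$ may be disregarded.

*First sweep.* Select $z$ by Lemma 4.

*Second sweep.* Call sensor $m$ an *outlier* if $\|u_m\|^2>1/L$. Draw a shared uniformly random function $h:[M]\to[b^4]$. The outliers report their values $h(m)$, and the nodes compute the network sum of the $\|u_m\|^2$.

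If this sum exceeds $50D$, or if more than $L^2$ values are reported, the root aborts and outputs zero. A node holding too many values forwards only a flag. Otherwise, the root broadcasts the set $\mathcal J$ of reported values. This sweep takes $O(\log^3b)$ bits per link.

An abort is harmless when $|W(\phi)|<1/b$. When $|W(\phi)|\ge1/b$, Lemmas 1 and 4 give $d(\phi,z)^2\le49D$ except with probability $b^{-2}$. There are then at most $L^2$ outliers. By (9) and Chebyshev's inequality, an abort has probability $O(b^{-2})$.

If $d(\phi,z)^2>L$, the same two facts show that the scheme continues with probability $O(b^{-2})$. We may therefore condition on a $z$ with $d(\phi,z)^2\le L$. Two outliers share a hash value with probability at most $L^4/b^4$, and we disregard this event too.

*Reduction to virtual sensors.* Put $G_j=h^{-1}(j)$ for $j\in\mathcal J$, and let $G$ contain all remaining sensors. Every node knows these sets. Each $G_j$ contains exactly one outlier.

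Obtain $\phi'$ from $\phi$ by replacing $\phi_m$ with $\gamma_mz_m$ for every non-outlier in $\bigcup_jG_j$. The squared distance between the two tensor products is at most the sum of $\|u_m\|^2$ over the replaced sensors. Each sensor is replaced with probability at most $L^2/b^4$, so

$$\mathbb E\big(W(\phi)-W(\phi')\big)^2\le L^3/b^4. \tag{12}$$

For the outlier $m$ in $G_j$, put $v_j=(\gamma_m,u_m)\in U$. Define the contraction $A_j:U\to\bigotimes_{G_j}H_m$ by

$$A_j\big(t,(w_m)_m\big)=t\bigotimes_{m\in G_j}z_m+\sum_{m\in G_j}w_m\otimes\bigotimes_{m'\in G_j\setminus\{m\}}z_{m'}.$$

Take $A_G$ and $v$ from Lemma 5, and set $T=(A_G\otimes\bigotimes_jA_j)^TW$. All nodes know $T$. It has norm at most $\sqrt2$ and order $k\le37L^2\le b$. Let $\gamma$ be the product of $\gamma_m$ over all non-outliers. Lemma 5 gives

$$\big|W(\phi')-\gamma\,T\big(v,\dots,v,(v_j)_{j\in\mathcal J}\big)\big|\le2^{-3L},\qquad|\gamma|\,\|v\|^K\prod_j\|v_j\|\le e. \tag{13}$$

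*Third sweep.* Each $v_j$ is held by one sensor. The vector $v$ is split orthogonally among the sensors of $G$, with the root holding its first coordinate. Apply Lemma 6. By (12) and (13), $\gamma\hat T$ estimates $W(\phi)$ with mean-square error $O(b^{-2})$.

In the same sweep, the root obtains the sign of $\gamma$ from a parity bit and $\ln|\gamma|$ from a network sum. Over the non-outliers, $\sum|\ln|\gamma_m||\le L$. By (9), the resulting estimate satisfies $|\hat\gamma/\gamma-1|\le2/b$ except with probability $O(b^{-2})$. The clipped value of $\hat\gamma\hat T$ thus has the required error.

The sweep uses $O(k^2b)$ network sums, or $O(b\log^5b)$ bits per link. $\blacksquare$

## V. Theoretical Analysis

### A. Convergence Analysis

The schemes above require all nodes to know $W$. Learning $W$ to resolution $b$ takes only $b^2$ gradient steps, however long the sequence is. The traffic needed to share these steps is therefore bounded independently of $N$.

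**Algorithm 2 (online learning).** Divide the time axis into $b^2$ equal blocks, and predict zero at the fewer than $b^2$ leftover times. Set $W_1=0$. For block $i$, proceed as follows.

1. Predict $\langle W_i,\Phi(\mathbf x_n)\rangle$ by applying Theorem 1 or 2 to $W_i/\Lambda$ and rescaling.
2. Choose a shared uniformly random time $n_i$ in the block. Each sensor stores its observation from that time.
3. After the block, each sensor extends the Gram–Schmidt basis of its stored feature vectors. It rounds the coordinates of $\phi_m(x_{m,n_i})$ to multiples of $1/(2Mb^2)$. Let $\tilde\phi_{m,i}$ be the normalization of the rounded vector.
4. Send these coordinates and $y_{n_i}$ to all nodes through the root or fusion center, $b$ bits per time instance. Predict zero while this is in progress.
5. Every node obtains $W_{i+1}$ by a projected subgradient step of size $\Lambda/b$ on $g_i(W)=\ell(\langle W,\bigotimes_m\tilde\phi_{m,i}\rangle,y_{n_i})$.

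All nodes know the coordinates of $W_i$ in the Gram–Schmidt bases. Each sensor computes the coordinates of a new observation locally, as in Section II-B. Step 1 can therefore be carried out.

**Theorem 3.** *Let $k$ have the form (1), and let $\ell$ be convex and 1-Lipschitz. Given $\Lambda$ and $N$, there is an online scheme of rate $O(b)$ for the parallel network, and one of rate $O(b\log^5b)$ for any connected network, such that every sequence fixed in advance satisfies*

$$\mathcal E_N\le C\Lambda\Big(\frac1b+\frac{Mb^3\log(Mb)}N\Big). \tag{14}$$

*Proof.* Step 4 sends $O(Mb^2\log(Mb))$ bits and occupies $O(Mb\log(Mb))$ time instances. If this exceeds the block length, then always predicting zero satisfies (14), since that gives $\mathcal E_N\le\Lambda$. Otherwise, run Algorithm 2.

The rounding in step 3 moves each feature vector by at most $1/(Mb)$. Hence $\|\bigotimes_m\tilde\phi_{m,i}-\Phi(\mathbf x_{n_i})\|\le1/b$.

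Fix $f=\langle W^*,\Phi(\cdot)\rangle$ with $\|W^*\|\le\Lambda$. The time $n_i$ is independent of $W_i$. The expected average excess loss of the exact predictions $\langle W_i,\Phi(\mathbf x_n)\rangle$ over $f$ in block $i$ is therefore at most

$$\mathbb E\big[g_i(W_i)-g_i(W^*)\big]+2\Lambda/b.$$

By (3) with $I=b^2$, the average of this bound over the blocks is at most $3\Lambda/b$.

Theorems 1 and 2 and the Lipschitz property show that quantization adds $O(\Lambda/b)$. Each forced prediction of zero adds at most $\Lambda$ to the total, and there are $O(Mb^3\log(Mb))$ of them. $\blacksquare$

### B. Lower Bounds

We now take the hinge loss. Accurate evaluation of $f$ is sufficient for a small excess loss, but it need not be necessary, so a separate argument is required. We choose labels whose bias helps the unquantized classifier but cannot be exploited through a short transcript.

For a large constant $\omega$, put $c_0=e^{-\omega^2/4}$ and define $\eta:\mathbb R\to[-1,1]$ by

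$$\eta(t)=\begin{cases}c_0+\frac12\cos\omega t,&t<0,\\ 1,&t\ge0.\end{cases}$$

Let $Z$ be standard Gaussian, and put $Z_-=\max\{-Z,0\}$. Since $\eta(t)\ge c_0+\frac12\cos\omega t$ everywhere,

$$\mathbb E\,\eta(\mu+\sigma Z)\ge c_0/2\qquad\text{for all }\mu\in\mathbb R,\ \sigma^2\ge1/2. \tag{15}$$

Two integrations by parts give $\int_0^\infty te^{-t^2/2}\cos\omega t\,dt=-(1+o(1))/\omega^2$ as $\omega\to\infty$. This dominates $c_0$, so we can fix $\omega$ such that

$$\mathbb E[\eta(Z)Z_-]=-c_1<0. \tag{16}$$

Let $r$ be a multiple of 8. Let $a$ be uniform on the unit sphere of $\mathbb R^r$, and let $g\sim\mathcal N(0,I_r)$ be independent of $a$. Then $Z=\langle a,g\rangle$ is standard Gaussian.

**Lemma 7.** *There is a constant $c_2>0$ such that, for all sufficiently large $r$ and all measurable $[0,1]$-valued functions $u,v$,*

$$\mathbb E\big[\eta(\langle a,g\rangle)\,u(a)\,v(g)\big]\ge-e^{-c_2r}.$$

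*Proof.* We may assume that $\alpha=\mathbb Eu(a)>0$. Draw $a_1,\dots,a_s$, where $s=r/8$, independently with density $u/\alpha$ relative to the uniform measure. The expectation in the lemma equals

$$\alpha\,\mathbb E[v(g)\bar\eta],\qquad\bar\eta=\frac1s\sum_i\eta(\langle a_i,g\rangle),$$

which is at least $-\alpha\Pr(\bar\eta<0)$.

A uniform unit vector has squared projection above $1/2$ on a fixed subspace of dimension at most $r/8$ with probability at most $e^{-r/10}$ [18]. Thus, except with probability $se^{-r/10}/\alpha$, each $a_i$ has squared distance at least $1/2$ from the span of its predecessors.

Fix such vectors. Given the earlier inner products, $\langle a_i,g\rangle$ is Gaussian with variance at least $1/2$. By (15) and the Azuma–Hoeffding inequality, $\bar\eta<0$ has probability at most $e^{-sc_0^2/8}$. Therefore
$$\alpha\Pr(\bar\eta<0)\le se^{-r/10}+e^{-sc_0^2/8}. \qquad\blacksquare$$

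**Theorem 4.** *There are constants $C_0,c>0$ with the following property. Let $\ell$ be the hinge loss, let $\Lambda\ge4$, and let each sensor observe a vector in $\mathbb R^{r+1}$, where $r=C_0B$. Let $k(\mathbf x,\mathbf x')=e^{-\|\mathbf x-\mathbf x'\|^2/2}$.*

*(a) Suppose that $B\ge\Lambda$, and split the nodes into two parts, each containing a sensor. There are a distribution of $(\mathbf x,y)$ and a function $f$ with $\|f\|\le\Lambda$ such that every scheme exchanging at most $B$ bits between the parts has*
$$\mathbb E\,\ell(p,y)-\mathbb E\,\ell(f(\mathbf x),y)\ge c\Lambda/B.$$
*The scheme may know the distribution and may use any number of rounds.*

*(b) Suppose that $B\ge\Lambda^2$, and consider the parallel network. There is a distribution of $\mathbf x$ such that, for every randomized $B$-bit quantizer at sensor 1, there are a conditional law of $y$ and a function $f$ with $\|f\|\le\Lambda$ for which every fusion rule has excess loss at least $c\Lambda/\sqrt B$.*

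*Proof.* We take $C_0$ to be a large multiple of 8. Let $\mathcal G$ be the event $\|g\|^2\le2r$, whose probability tends to one as $r$ grows. Draw $(a,g)$ conditioned on $\mathcal G$, and draw $y$ with conditional mean $\eta(Z)$. In the displays below, expectations are unconditioned.

(a) Choose sensors $m$ and $m'$ in different parts. Give them the unit vectors

$$x_m=(a,0),\qquad x_{m'}=\Big(g/\sqrt{2r},\ \sqrt{1-\|g\|^2/(2r)}\Big),$$

and give all other sensors the zero vector. With $\lambda=\Lambda/(6r)$, put

$$f(\mathbf x)=e^{1-\|\mathbf x\|^2/2}\Big(1+\lambda\sqrt{2r}\sum_{i=1}^r(x_m)_i(x_{m'})_i\Big).$$

The functions $e^{-\|\mathbf x\|^2/2}\mathbf x^\nu/\sqrt{\nu!}$, indexed by multi-indices $\nu$, are orthonormal in $\mathcal H$. Hence $\|f\|^2=e^2(1+2\lambda^2r^2)\le\Lambda^2$. On the support of the distribution, $f=1+\lambda Z$.

We compare both predictors with the constant prediction 1. If $Z\ge0$, then $y=1$, and both $f$ and 1 have zero loss. If $Z<0$, the inequality $\max\{t-2,0\}\le t^2/8$ gives
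$$\ell(f,y)-\ell(1,y)\le y\lambda Z_-+\lambda^2Z^2/8.$$
By (16),

$$\mathbb E\big[(\ell(f,y)-\ell(1,y))\mathbb 1_{\mathcal G}\big]\le-c_1\lambda+\lambda\sqrt{\Pr(\mathcal G^c)}+\lambda^2/8\le-c_1\lambda/2. \tag{17}$$

The last step holds for large $C_0$, because $r\ge C_0$ and $\lambda\le1/(6C_0)$.

For the network, fix the randomness and clip $p$ to $[-1,1]$, which cannot increase the loss. Then $\ell(p,y)-\ell(1,y)=y(1-p)$. Each of the at most $2^B$ transcripts across the cut corresponds to a product set of pairs $(a,g)$. On that set, $p$ depends only on $a$ or only on $g$.

Thus $(1-p)\mathbb 1_{\mathcal G}$ is a sum of at most $2^B$ terms of the form $2u(a)v(g)$ with $0\le u,v\le1$. Lemma 7 gives

$$\mathbb E\big[(\ell(p,y)-\ell(1,y))\mathbb 1_{\mathcal G}\big]\ge-2^{B+1}e^{-c_2r}\ge-c_1\lambda/4. \tag{18}$$

The last step holds for large $C_0$, because $\lambda\ge2/(3r)$. Subtracting (17) from (18) and dividing by $\Pr(\mathcal G)$ shows that the excess loss is at least $c_1\lambda/4$.

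(b) Give sensor 1 the vector $(a,0)$ and all other sensors zero. Treat $g$ as a parameter of the label distribution. With $\lambda=\Lambda/(6\sqrt r)$, put

$$f_g(\mathbf x)=e^{(1-\|\mathbf x\|^2)/2}\big(1+\lambda\langle(g,0),x_1\rangle\big).$$

On $\mathcal G$ we have $\|f_g\|^2\le e(1+2r\lambda^2)\le\Lambda^2$. Again $f_g=1+\lambda Z$ on the support. Since $\lambda\le1/(6\sqrt{C_0})$, (17) holds for large $C_0$.

For each value of the seed, the message depends only on $a$. The optimal fusion rule depends only on the message and $g$. Hence (18) holds as well. Averaging over the seed, we find a value of $g$ with $\|g\|^2\le2r$ whose excess loss is at least $c_1\lambda/4$. $\blacksquare$

Part (a) also applies to online schemes. Draw the samples independently from its distribution, and at each time condition on all earlier samples. It follows that some fixed sequence has $\mathcal E_N\ge c\Lambda/B$.

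**Remark 2.** Consider the setting of Theorem 4, with $M\ge2$ and $4\le\Lambda\le B$. Let $\mathcal E^*(B)$ be the limit superior, as $N\to\infty$, of the best worst-case excess loss at rate $B$. Theorems 3 and 4 give

$$c\,\frac\Lambda B\le\mathcal E^*(B)\le C\,\frac\Lambda B\quad\text{for the parallel network},$$

$$c\,\frac\Lambda B\le\mathcal E^*(B)\le C\,\frac{\Lambda\log^5B}B\quad\text{for every tree}.$$

Part (b) applies to any one-shot encoding by random features or oblivious sketches. Such encodings need order $\Lambda^2/\varepsilon^2$ bits in the worst case, so training the quantizers is necessary to reach the optimal rate.

## VI. Conclusion and Future Work

For real normalized product kernels, the link rate needed to match an unquantized kernel classifier does not grow with the size of the network. The worst-case rate is of order $\Lambda/\varepsilon$ with a fusion center. Removing the fusion center costs at most a polylogarithmic factor in $\Lambda/\varepsilon$ on any connected graph.

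Three questions remain open. We do not know whether any logarithmic factor is necessary on a tree. The construction in Lemma 2 maximizes over all configurations, and we have not given an efficient algorithm for it. Finally, the transient in (14) grows with $M$, and it is unclear whether training can also be made independent of the network size.
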